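# The optimal cost of a reaction-diffusion SIR model with ABC derivatives as a function of the fractional order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much can be gained by tuning the order $\alpha$ in the vaccination problem of Sidi Ammi, Tahiri and Torres. We consider square habitats, equal diffusion coefficients, a birth rate below the death rate, and no initially recovered individuals. All rates, the horizon and the control weight are fixed. The answer changes at an explicit critical order $\alpha_c\in[0,1)$. If $\alpha_0>\alpha_c$, every nonnegative continuous function on $[\alpha_0,1]$ is, up to an arbitrarily small uniform error, the optimal cost for some square and some smooth initial data. In these examples the state system is uniquely solvable for every control and every order in the interval. If $0<\alpha_0<\alpha_c$, this statement is false, because of a lower bound that is uniform in the habitat and the data. For the rates used in the original simulations, $\alpha_c=0$.

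## 1. Introduction

Fractional epidemic models are often compared with classical ones by solving one control problem for several orders of differentiation. The outcomes vary. Rosa and Torres found a fractional strategy more cost-effective for a respiratory virus [12], but found the classical model more effective over the whole time interval for cholera [13]. Numerical comparisons for a diffusive model with an exponential memory kernel appear in [18].

Sidi Ammi, Tahiri and Torres [15] studied vaccination in a planar reaction-diffusion SIR model with the Atangana–Baleanu–Caputo (ABC) derivative [2]. Among the orders $0.9$, $0.95$ and $1$, their computed cost is smallest at $0.95$, about ten percent below the classical value. They concluded that a well chosen order improves on the classical strategy. It is natural to ask how large this improvement can be, and where the best order can lie.

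The closest rigorous work known to us is that of Sprekels and Valdinoci [16]. They optimize the exponent of a spatial operator in a linear equation, and prove existence and optimality conditions. Dependence on a temporal order is also studied in inverse problems [1, 17]. For instance, [17, Example 6.4] shows that the derivative of a single Caputo mode with respect to the order changes sign as time passes. These works do not determine which functions of the order can occur as optimal costs. Bucur's density theorem [4] is similar in spirit to our first result, but it approximates functions of time at a fixed order.

We answer the question for the model of [15] on squares, with equal diffusion coefficients, no initially recovered individuals, and birth rate $\mu$ below the death rate $d$. The simulations of [15] satisfy these assumptions. Let $r$ be the recovery rate and $V(\alpha)$ the optimal cost, and put
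$$p(\alpha)=1+\frac{\alpha}{(1-\alpha)\Gamma(\alpha)}.$$
Set $\alpha_c=0$ if $(d-\mu)(d+r)\le1$. Otherwise define $\alpha_c$ by
$$p(\alpha_c)^2=(d-\mu)(d+r).$$

For $\alpha_0>\alpha_c$, we show that $V$ can approximate any nonnegative continuous function on $[\alpha_0,1]$ when only the square and the initial data are varied (Theorem 6.1). The gain from tuning is then unbounded, and so is the loss. For $0<\alpha<\alpha'\le\alpha_c$, we prove $V(\alpha')\ge cV(\alpha)$ with $c$ independent of the square and the data, provided infection is initially present and the uncontrolled system is solvable at order $\alpha$ (Theorem 7.1). The main ingredient is an explicit population profile that is critical at one prescribed order and subcritical at all other fractional orders. No theorem of [15] is used.

Sections 2 and 3 contain the linear estimates and the model. Section 4 solves the nonlinear problem for widely separated populations. Section 5 constructs costs with a peak at a given order. The two main theorems are proved in Sections 6 and 7, and Section 8 discusses their scope.

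## 2. Preliminary results

For $0<\alpha<1$, let $E_\alpha$ be the Mittag-Leffler function and set
$$B(\alpha)=1-\alpha+\frac{\alpha}{\Gamma(\alpha)},\quad \gamma=\frac{\alpha}{1-\alpha},\quad \tau(t)=1-E_\alpha(-\gamma t^\alpha),\quad k=\frac{d\tau}{dt}.$$
The function $p=p(\alpha)=B(\alpha)/(1-\alpha)$ maps $(0,1)$ onto $(1,\infty)$ with positive derivative. For $\alpha=1$ we put $1/p=0$. We write $*$ for convolution in time, $\star$ for convolution in space, and $\mathcal I^\alpha f=\Gamma(\alpha)^{-1}t^{\alpha-1}*f$. The positive constants $c,C$ may change from line to line.

**Definition 2.1.** The ABC derivative of a bounded Borel function $y$ on $[0,T]$ with datum $y_0$ is
$$D^\alpha y=p\,\big[y-(1-\tau)y_0-k*y\big].$$
We also set $D^1=\partial_t$.

**Remark 1.** If $y$ is absolutely continuous and $y(0)=y_0$, this is the usual expression $p(1-\tau)*y'$. The equation $D^\alpha y=F$ is equivalent to the Atangana–Baleanu integral equation
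$$y=y_0+\frac1pF+\frac{\alpha}{B(\alpha)}\mathcal I^\alpha F.\tag{1}$$
The datum is always imposed through (1), as in the series solution in [15, Section 4]. Requiring also $y(0)=y_0$ would force $F(0)=0$; see [6].

We use standard properties of Mittag-Leffler functions [8]. We have $E_\alpha(-x)\le(1+x)^{-1}$ for $x\ge0$, and $1-\tau$ has Laplace transform $s^{\alpha-1}/(s^\alpha+\gamma)$. For $\alpha$ in a compact subset of $(0,1)$, we have $k\asymp t^{\alpha-1}$ and $\tau\asymp t^\alpha$ on $(0,T]$. Hence, for such $\alpha$,
$$\tau^2-k*\tau=\int_0^tk(s)\big(\tau(t)-\tau(t-s)\big)\,ds\ge c\tau^2.\tag{2}$$

Fix $\alpha_0\in(0,1)$. Gronwall's inequality [9, Lemma 7.1.1] states that $x\le g+C\mathcal I^\alpha x$ implies $x\le g+C'\mathcal I^\alpha g$ for bounded $x,g\ge0$. The constant is uniform for $\alpha\in[\alpha_0,1]$. In particular, sub- and supersolutions of a scalar equation $\ell(t)x=g+p\,k*x$ are ordered when $\inf\ell>0$.

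Let $O$ be the plane, a flat torus or a square, and let $A=-\lambda\Delta$ with $\lambda>0$. On a square we impose Neumann conditions and identify functions with their even periodic extensions. The norm of $L^2(O)$ is $\|\cdot\|$, and operator inequalities refer to quadratic forms. Put $s_0=2/\alpha_0$ and
$$\|f\|_{(s)}^s=\int_0^T\|f(t)\|^s\,dt+\|f(T)\|^s,\qquad \|f\|_{(\infty)}=\sup_{0\le t\le T}\|f(t)\|.$$
For $\alpha<1$, equations are required to hold at every $t\in[0,T]$. For $\alpha=1$, solutions are mild.

**Lemma 2.2.** *Let $\alpha\in[\alpha_0,1]$ and $M\ge1$. Let $W(t,x)$ be Borel with $|W|\le M$. If $\alpha<1$, assume that $p+A-W(t)\ge1/M$ for all $t$. For $y_0\in L^2$ and bounded Borel $f:[0,T]\to L^2$, the equation*
$$D^\alpha y+Ay=Wy+f$$
*has a unique solution with datum $y_0$ that is bounded in $L^2$. It is nonnegative if $y_0,f\ge0$, and*
$$\|y(t)\|\le C\big(\|y_0\|+p^{-1}\|f(t)\|+\mathcal I^\alpha\|f\|(t)\big),\tag{3}$$
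$$\|y\|_{(s)}\le C\big(\|y_0\|+\|f\|_{(s)}\big),\qquad s\in\{s_0,\infty\}.\tag{4}$$
*The constant depends only on $M$, $\alpha_0$ and $T$.*

*Proof.* For $\alpha<1$ the equation reads
$$y=(p+A-W(t))^{-1}\big[p(1-\tau)y_0+p\,k*y+f\big].$$
The inverse preserves positivity, as one sees by testing with the negative part. Volterra iteration gives existence, uniqueness and positivity.

Let $M'=\min(M,p-1/M)$. Then $A-W\ge-M'$ and $1-M'/p\ge1/(2M^2)$. The function $x=\|y\|$, with datum $\|y_0\|$, therefore satisfies $D^\alpha x\le M'x+\|f\|$. Apply (1), absorb the term $M'x/p$, and use Gronwall's inequality. This gives (3). For $\alpha=1$ these assertions are classical. Finally, (4) follows from Hölder's inequality, since $t^{\alpha-1}$ is bounded in the space dual to $L^{s_0}(0,T)$, uniformly in $\alpha$. ∎

## 3. Model formulation

Fix $\lambda,\beta,r,\theta,T>0$ and $0\le\mu<d$, and write
$$\omega=d-\mu,\qquad\kappa=d+r.$$
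On a square $\Omega$, with $N=S+I+R$, the system of [15] with equal diffusion coefficients is
$$\begin{aligned}
D^\alpha S+AS&=\mu N-\beta SI-(d+u)S,\\
D^\alpha I+AI&=\beta SI-\kappa I,\\
D^\alpha R+AR&=rI-dR+uS.
\end{aligned}\tag{5}$$
The data are bounded functions $S_0,I_0\ge0$ and $R_0=0$.

A *control* is a Borel function $u:[0,T]\times\Omega\to[0,1]$. A *state* is a bounded nonnegative solution of (5). The optimal cost $V(\alpha)$ is the infimum, over controls and their states, of
$$J=\int_0^T\|I\|^2dt+\|I(T)\|^2+\theta\int_0^T\|u\|^2dt.$$
We never need the infimum to be attained. By (1), $I(T)$ depends on $u(T)$ when $\alpha<1$, which is why controls are defined at every time. Remark 2 shows that our examples also work if only smooth controls with $0<u<1$ are allowed.

The total population solves $D^\alpha N+AN+\omega N=0$. For $q>0$ put
$$G_q=q(q+\omega+A)^{-1}.$$
This is convolution with a positive kernel of mass $q/(q+\omega)$. For $\alpha<1$, iteration gives
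$$N(t)=\sum_{l\ge0}w_l(t)G_p^{l+1}N_0,\qquad w_0=1-\tau,\quad w_{l+1}=k*w_l.\tag{6}$$
Here $w_l\ge0$, $\sum_l w_l=1$ and $\sum_{l\ge2}w_l=k*\tau\le\tau^2$. Consequently
$$N(t)=\pi_t\star G_pN_0,\qquad |\pi_t|\le1-\frac{\omega\tau(t)}{p+\omega},\tag{7}$$
where $\pi_t$ is a positive measure and $|\pi_t|$ is its mass.

For $z\ge0$, the solution of $D^\alpha Y+zY=0$ with datum $1$ is
$$Y_\alpha(t,z)=\frac p{p+z}E_\alpha\Big(-\frac{\gamma zt^\alpha}{p+z}\Big)\le\frac1{1+cz(t+1/p)}.\tag{8}$$
It extends continuously to $Y_1=e^{-zt}$, and the bound is uniform for $\alpha\in[\alpha_0,1]$.

On the plane or a torus, define for $W\ge0$
$$\rho_q(W)=\sup_{0\ne\phi\in H^1}\frac{\beta\int W\phi^2}{\int(q+\kappa)\phi^2+\lambda|\nabla\phi|^2}.$$
One may regard $\rho_p(S(t))$ as a reproduction number for the instantaneous term in (1). The functional $\rho_q$ is monotone, sublinear and translation invariant. Thus, for every finite positive measure $\pi$,
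$$\rho_q(\pi\star W)\le|\pi|\,\rho_q(W).\tag{9}$$

## 4. Existence of solution and the cost of a small infection

Let $u_T$ be the control equal to $0$ for $t<T$ and to $1$ at $t=T$. Given $n,j\ge0$, consider the linear equations
$$\begin{aligned}
D^\alpha N+AN+\omega N&=0,&&\text{datum }n,\\
D^\alpha P+AP+(d+u_T)P&=\mu N,&&\text{datum }n,\\
D^\alpha i+Ai+\kappa i&=\beta Pi,&&\text{datum }j,
\end{aligned}\tag{10}$$
and the linearized cost $\Phi_\alpha(n,j)=\|i\|_{(2)}^2$.

We have $0\le P\le N$. In fact $P=N$, except that for $\alpha<1$
$$P(T)=N(T)-(p+d+1+A)^{-1}N(T).$$
Both $N(t)$ and $P(t)$ are convolutions of $n$ with positive measures of mass at most one.

**Definition 4.1.** A *town* is a pair of nonnegative functions $n,j\in C_c^\infty(\mathbb R^2)$ with $\sup_{q\ge1}\rho_q(G_qn)<1$.

For a town, (7) and (9) show that Lemma 2.2 applies to (10) on the plane, uniformly for $\alpha\in[\alpha_0,1]$.

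**Lemma 4.2.** *For every town, $\alpha\mapsto\Phi_\alpha(n,j)$ is continuous on $[\alpha_0,1]$.*

*Proof.* Let $\alpha\to\alpha'$. The difference $i_\alpha-i_{\alpha'}$ solves the third equation of (10) at order $\alpha$, with zero datum and the additional source
$$(D^{\alpha'}-D^\alpha)i_{\alpha'}+\beta(P_\alpha-P_{\alpha'})i_{\alpha'}.$$
By (4) with $s=s_0$, it suffices to show that this source tends to zero in $L^2$, boundedly, at every $t>0$. For the second term, use (8), the formula for $P(T)$, and $\hat n\in L^1$.

If $\alpha'<1$, the first term tends to zero because $k$ depends continuously on $\alpha$ in $L^1(0,T)$. If $\alpha'=1$, then $i_1\in C^1([0,T];L^2)$ and $D^\alpha i_1=p(1-\tau)*\partial_ti_1$. The positive kernels $p(1-\tau)$ have Laplace transforms tending to $1$, so they form an approximate identity. ∎

**Proposition 4.3.** *Let $(n_l,j_l)$, $1\le l\le m$, be towns, and let $\eta>0$. There are a square and smooth positive data $S_0,I_0$ such that, for every $\alpha\in[\alpha_0,1]$, each control has exactly one state and*
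$$\Big|V(\alpha)-\sum_l\Phi_\alpha(n_l,j_l)\Big|<\eta.$$

*Proof.* All estimates below are uniform in $\alpha$.

*Step 1: placing the towns.* Translate the $l$-th town by $x_l=(2l-1)(L,L)$, and let $N_l,P_l,i_l$ be its solutions on the plane. On $\Omega_L=(0,2mL)^2$ take
$$n=L^{-1}+\sum_l n_l,\qquad j=L^{-2}+\sum_l j_l.$$

If $\lambda|\zeta|^2=\omega$, the function $e^{\zeta\cdot x}$ is fixed by $G_p$ and by $e^{-t(\omega+A)}$. Comparison with these functions gives $P_l\le N_l\le Ce^{-c|x-x_l|}$. The mirror images of the points $x_l$ are $2L$-separated and lie at distance at least $L$ from $\Omega_L$. By the method of images, $N-\sum N_l$ and $P-\sum P_l$ tend to zero uniformly on $[0,T]\times\Omega_L$ as $L\to\infty$.

Choose smooth functions $\chi_0,\dots,\chi_m$ with $\sum\chi_l^2=1$ and with first and second derivatives $O(1/L)$. For $l\ge1$, let $\chi_l$ be supported in $\{|x-x_l|<L\}$ and equal to $1$ on $\{|x-x_l|\le L/2\}$. The IMS localization identity [5] is
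$$\int|\nabla\phi|^2=\sum_l\int|\nabla(\chi_l\phi)|^2-\int\phi^2\sum_l|\nabla\chi_l|^2.$$
We have $N=N_l+o(1)$ on the support of $\chi_l$ for $l\ge1$, and $N=o(1)$ on that of $\chi_0$. So for large $L$ and $\alpha<1$,
$$p+\kappa+A-\beta N(t)\ge c>0\quad\text{on }\Omega_L,\tag{11}$$
with $c$ independent of $L$.

Differentiating (10) in $x$, and using $|\nabla P_l|\le\|\nabla n_l\|_\infty$ and (4), gives $\|\nabla i_l\|_{(\infty)}\le C$. The commutators $[A,\chi_l]i_l$ are therefore $O(1/L)$ in $\|\cdot\|_{(\infty)}$. Apply (4) to $i-\sum_{l\ge1}\chi_li_l$ on $\Omega_L$, and to $(1-\chi_l)i_l$ on the plane. Their data and sources tend to zero, so
$$\Phi_\alpha(n,j)\to\sum_l\Phi_\alpha(n_l,j_l).$$
Fix $L$ for which the error is below $\eta/2$.

Let $\bar i$ solve the third equation of (10) on $\Omega_L$ with $N$ in place of $P$. We claim that $0\le\bar i\le C$. Put $M=\beta\|n\|_\infty$. If $p\le2M$, the equation and (4) bound $\bar i(t)$ in $H^2\subset L^\infty$. If $p>2M$ or $\alpha=1$, compare $\bar i$ with the spatially constant solution of $D^\alpha y=My$ with datum $\|j\|_\infty$. That solution is bounded by Lemma 2.2.

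*Step 2: solving the nonlinear system.* Let $1/\sigma$ be a large integer, and let $\Omega$ be the square made of $\sigma^{-2}$ mirror copies of $\Omega_L$. Extend all functions by reflection and set
$$I_0=\sigma j,\qquad S_0=n-\sigma j.$$
These data are smooth, and positive for small $\sigma$. Summing over the copies shows that (11) holds on $\Omega$. For the rest of the proof, norms are taken with respect to $\sigma^2dx$. Constants do not depend on $\sigma$ or on the control $u$.

Given $S$ with $0\le S\le N$, solve the second equation of (5) for $I$. By comparison, $0\le I\le\sigma\bar i\le C\sigma$. Next solve
$$D^\alpha\tilde S+A\tilde S+(d+u+\beta I)\tilde S=\mu N$$
with datum $S_0$. Then $0\le\tilde S\le N$. For two choices of $S$, estimate (4) gives
$$\|\tilde S_1-\tilde S_2\|_{(\infty)}\le C\|I_1-I_2\|_{(\infty)}\le C\sigma\|S_1-S_2\|_{(\infty)}.$$
Hence $S\mapsto\tilde S$ has a unique fixed point when $\sigma$ is small.

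Define $R\ge0$ by the third equation of (5). Both $S+I+R$ and $N$ solve $D^\alpha y+Ay+dy=\mu N$ with datum $n$, so they coincide and we have a state. Conversely, every state has sum $N$, and so its first component is a fixed point.

*Step 3: estimating the cost.* In the normalized norms,
$$J=\|I/\sigma\|_{(2)}^2+\theta\sigma^{-2}\int_0^T\|u\|^2dt,\qquad \|i\|_{(2)}^2=\Phi_\alpha(n,j).$$
The functions $Z=P-S$ and $v=i-I/\sigma$ have data $\sigma j$ and $0$, and satisfy
$$D^\alpha Z+AZ+(d+u_T)Z=(u-u_T)S+\beta SI,$$
$$D^\alpha v+Av+\kappa v=\beta Pv+\beta Z\,I/\sigma.$$
Estimate (4) and positivity give
$$\|v\|_{(s_0)}\le C\big(\sigma+\|u-u_T\|_{(s_0)}\big),\qquad \|v_+\|_{(s_0)}\le C\big(\sigma+\|(u-u_T)_+\|_{(s_0)}\big).\tag{12}$$
Taking $u=u_T$ yields $V(\alpha)\le\Phi_\alpha(n,j)+C\sigma$.

Now let $u$ be any control with $J\le\Phi_\alpha(n,j)+1$. Then $\int_0^T\|u\|^2dt\le C\sigma^2$ and $\|u(t)\|\le C$. Also $(u-u_T)_+$ vanishes at $T$. Therefore $\|v_+\|_{(s_0)}\le C\sigma^{\alpha_0}$. Since $0\le i\le I/\sigma+v_+$, we obtain $J\ge\Phi_\alpha(n,j)-C\sigma^{\alpha_0}$. A small $\sigma$ completes the proof. ∎

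**Remark 2.** There are smooth controls with $0<u<1$ and $\|u-u_T\|_{(s_0)}\le\sigma^2$. By (12), they give the same upper bound. Thus Proposition 4.3, and Theorem 6.1 below, remain true when the infimum is restricted to smooth controls with $0<u<1$.

## 5. Costs concentrated at a prescribed order

We work on the plane and assume $\alpha_0>\alpha_c$. Fix $\alpha_*\in[\alpha_0,1)$, put $p_*=p(\alpha_*)$, and define
$$a=\frac{\omega(p_*+\kappa)}{p_*(p_*+\omega)},\qquad b=\frac{\kappa-\omega}{p_*+\omega},\qquad h(z)=z^{-a}(p_*+\omega+z)^{-b}.$$
We have $a,b>0$. The inequality $a<1$ is equivalent to $p_*^2>\omega\kappa$, which holds because $\alpha_*>\alpha_c$.

The function $h$ is the Laplace transform of
$$\varphi=\frac{s^{a-1}}{\Gamma(a)}*\frac{s^{b-1}e^{-(p_*+\omega)s}}{\Gamma(b)},$$
and $\varphi(s)=O(s^{a-1})$ at infinity. Let $K_s$ be the kernel of $e^{-sA}$. Since $a<1$, the profile
$$n_*=c_*\int_0^\infty K_s\,\varphi(s)\,ds$$
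is finite, positive and smooth away from the origin.

Put $\Sigma_q=G_qn_*$. With $z=\lambda|\xi|^2$, its Fourier transform is $c_*qh(z)/(q+\omega+z)$, which is integrable on $\mathbb R^2$. So $\Sigma_q$ is continuous, vanishes at infinity, and depends smoothly on $q>0$ in the uniform norm. Choose $c_*>0$ so that $\rho_{p_*}(\Sigma_{p_*})=1$.

**Lemma 5.1.** *For every $q>0$,*
$$\rho_q(\Sigma_q)\le1-c\min\{1,(q-p_*)^2\}.$$

*Proof.* Set $U_q(x)=(q+\kappa)^{-1}\Sigma_q(x/\sqrt{q+\kappa})$. By scaling,
$$\rho_q(\Sigma_q)=\sup_\phi\frac{\beta\int U_q\phi^2}{\int\phi^2+\lambda|\nabla\phi|^2}.$$
We show that $U_q$ is a mixture of translates of $U_{p_*}$. In two dimensions,
$$\hat U_q=c_*q(q+\kappa)^{-1-a-b}\,z^{-a}(z+z_1)^{-1}(z+z_2)^{-b},\qquad z_1=\frac{q+\omega}{q+\kappa},\quad z_2=\frac{p_*+\omega}{q+\kappa}.$$
The choice of $b$ gives $z_1+bz_2=1$ for every $q$. At $q=p_*$, both $z_1$ and $z_2$ equal $z_*=1/(1+b)$. By Frullani's formula, $\hat U_q/\hat U_{p_*}$ is a positive constant times
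$$\exp\int_0^\infty e^{-sz}\,\frac{e^{-sz_1}+be^{-sz_2}-(1+b)e^{-sz_*}}{s}\,ds.$$

The fraction is integrable in $s$, and it is nonnegative by Jensen's inequality. (This way of proving complete monotonicity is classical; compare [3, 14].) Since $e^{-sz}=\hat K_s$, the exponent is the Fourier transform of a finite positive measure, and hence so is its exponential. Thus $U_q=\pi\star U_{p_*}$ with $\pi\ge0$. Letting $z\to0$ gives the mass:
$$|\pi|=\frac{\psi(q)}{\psi(p_*)},\qquad\psi(q)=\frac{q}{(q+\omega)(q+\kappa)^a}.$$
As in (9), it follows that $\rho_q(\Sigma_q)\le\psi(q)/\psi(p_*)$. Finally,
$$(q+\kappa)\frac{\psi'(q)}{\psi(q)}=\frac{\omega(q+\kappa)}{q(q+\omega)}-a.$$
The right side has negative derivative, and it vanishes at $p_*$ by the choice of $a$. So $\psi$ increases up to $p_*$, decreases afterwards, and has a nondegenerate maximum there. ∎

Let $H_q=q+\kappa+A-\beta\Sigma_q$. Then $H_q\ge0$, and the bottom of the spectrum of $H_{p_*}$ is $0$. Its essential spectrum starts at $p_*+\kappa$, because $\Sigma_{p_*}$ vanishes at infinity. Hence $0$ is a simple isolated eigenvalue with a positive eigenfunction $\phi$, normalized by $\|\phi\|=1$ [11, Chapter XIII].

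The function $q\mapsto\langle H_q\phi,\phi\rangle$ is smooth, nonnegative and zero at $p_*$. For $q$ in a compact subset of $(0,\infty)$ we therefore have
$$\|H_q-H_{p_*}\|\le C|q-p_*|,\qquad\langle H_q\phi,\phi\rangle\le C(q-p_*)^2.\tag{13}$$

**Proposition 5.2.** *There are towns $(n_\varepsilon,j)$, $0<\varepsilon<1$, and constants $c,C>0$ with the following properties. For $\alpha\in[\alpha_0,1]$ and $\delta=\varepsilon+(\alpha-\alpha_*)^2$,*
$$\Phi_\alpha(n_\varepsilon,j)\le C\delta^{-2},\qquad\text{and}\qquad\Phi_\alpha(n_\varepsilon,j)\ge c\delta^{-2}\ \text{ whenever }\delta\le c.$$

*Proof.* Fix a nonzero $j\ge0$ in $C_c^\infty$. As smooth cutoffs $\chi$ with compact support in $\mathbb R^2\setminus\{0\}$ increase to $1$, Dini's theorem gives $G_1(\chi n_*)\to\Sigma_1$ uniformly. For $q\ge1$, the kernel of $G_q$ is at most $q$ times that of $G_1$. We can thus choose $n_\varepsilon=(1-\varepsilon)\chi_\varepsilon n_*$ with
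$$0\le\Sigma_q-G_qn_\varepsilon\le Cq\varepsilon\qquad(q\ge1).$$
By Lemma 5.1, $(n_\varepsilon,j)$ is a town. By Lemma 4.2, it suffices to treat $\alpha<1$.

Let $N,P,i$ solve (10), and put $x(t)=\|i(t)\|$. Let $N^*$ be the series (6) with $N_0=n_*$. Then
$$N^*-Cp\varepsilon\le N\le(1-\varepsilon)N^*.\tag{14}$$

*Step 1: orders near one.* From (8) and $h(z)\le Cz^{-a}$,
$$\|N^*(t)\|_\infty\le C\int_0^\infty\frac{z^{-a}\,dz}{1+cz(t+1/p)}\le C(t+1/p)^{a-1}.$$
Apply (3) with $W=-\kappa$ and $f=\beta Pi$. With constants independent of $\varepsilon$ and $\alpha$,
$$x(t)\le C+Cp^{-a}x(t)+C\int_0^t(t-s)^{\alpha-1}s^{a-1}x(s)\,ds.$$
Choose $\alpha_1\in(\alpha_*,1)$ with $\alpha_1\ge1-a/2$ and $Cp(\alpha_1)^{-a}\le1/2$. For $\alpha\ge\alpha_1$, the second term can be absorbed, and the integral is at most $Ct^{a/2}\sup_{[0,t]}x$. This bounds $x$ on a fixed short interval. Beyond that interval $s^{a-1}$ is bounded, and Gronwall's inequality gives $x\le C$ on $[0,T]$. Since $\delta\le2$, the upper bound holds for $\alpha\ge\alpha_1$.

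*Step 2: spectral estimates.* From now on $\alpha\in[\alpha_0,\alpha_1]$, so $|p-p_*|\asymp|\alpha-\alpha_*|$. Put
$$H(t)=p+\kappa+A-\beta N(t),$$
and let $\ell(t)$ be the bottom of its spectrum. By (7), (9) and Lemma 5.1,
$$\ell\ge c(\delta+\tau).\tag{15}$$

For small times we need the exact coefficient of $\tau$. Set $q=p(1-\tau(t))$, which stays in a compact subset of $(0,\infty)$. The resolvent identity gives
$$G_q=\sum_{l\ge0}(1-\tau)\tau^lG_p^{l+1}.$$
These weights and the weights $w_l$ in (6) both sum to one. They agree at $l=0$, and both give mass at most $\tau^2$ to $l\ge2$. Hence $\|N^*(t)-\Sigma_q\|_\infty\le C\tau^2$.

Now use $p=q+p\tau$, (14), Lemma 5.1, and $(q-p_*)^2\ge\frac12(p-p_*)^2-p^2\tau^2$. We obtain
$$\ell\ge p\tau+c\delta-C\tau^2.\tag{16}$$
Also $H(t)=p\tau+H_q+O(\varepsilon+\tau^2)$ in operator norm. By (13), the bounded operator $\mathcal E=H(t)-H_{p_*}$ satisfies
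$$\|\mathcal E\|\le C(\sqrt\delta+\tau),\qquad\langle\mathcal E\phi,\phi\rangle\le p\tau+C(\delta+\tau^2).\tag{17}$$

*Step 3: the upper bound.* Since $P\le N$, testing the equation for $i$ with $i$ gives
$$\ell x\le p\|j\|+p\,k*x.$$
Try $\bar x=M_1\delta^{-1}(1+M_2\tau)$. By (16),
$$\ell\bar x-p\,k*\bar x\ge\frac{M_1}\delta\Big[(c\delta-C\tau^2)(1+M_2\tau)+pM_2(\tau^2-k*\tau)\Big].$$
By (2), we can fix $M_2$ so that the last term in the bracket is at least $2C\tau^2$. Then fix $t_0\in(0,T)$ with $M_2\tau(t_0)\le1$ for all the orders considered. On $[0,t_0]$ the right side is at least $cM_1$, which exceeds $p\|j\|$ for large $M_1$. Thus $x\le\bar x$ there.

For $t\ge t_0$, (15) gives $\ell\ge c$. Gronwall's inequality now yields
$$x\le C/\delta\quad\text{on }[0,T],\tag{18}$$
which proves the upper bound.

*Step 4: the lower bound.* Let $\delta$ and $t<T$ be small. In particular, $\alpha\le\alpha_1$. Write $i=X\phi+v$ with $v\perp\phi$, so that $0\le X\le C/\delta$. The equation is
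$$H_{p_*}v+\mathcal Ei=p(1-\tau)j+p\,k*i.$$
Project onto $\phi^\perp$, where $H_{p_*}\ge c$. Using (17) and (18), and absorbing $\|\mathcal E\|\|v\|$, we find
$$\|v\|\le C\big(1+\sqrt\delta\,X+\tau/\delta\big).$$
Therefore
$$|\langle\mathcal Ev,\phi\rangle|\le C\big(\sqrt\delta+\tau+\delta X+\tau/\sqrt\delta+\tau^2/\delta\big).$$

Next project onto $\phi$, and put $c_0=\langle j,\phi\rangle>0$. We may assume that $p(1-\tau)\ge3/4$ and $C(\sqrt\delta+\tau)\le c_0/4$. Young's inequality gives $C\tau/\sqrt\delta\le c_0/4+C'\tau^2/\delta$. With (17) and (18), it follows that
$$(p\tau+C_1\delta)X-p\,k*X\ge\frac{c_0}4-C_2\frac{\tau^2}\delta.$$

For $\underline X=m_1\delta^{-1}(1-m_2\tau)$, inequality (2) gives
$$(p\tau+C_1\delta)\underline X-p\,k*\underline X\le C_1m_1-c\,m_1m_2\frac{\tau^2}\delta.$$
Choose $m_1=c_0/(4C_1)$ and $m_2=C_2/(cm_1)$. By comparison, $X\ge\underline X\ge m_1/(2\delta)$ on a time interval independent of $\alpha$ and $\varepsilon$. Integrating $X^2$ over it proves the lower bound. ∎

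The classical order requires a different family.

**Lemma 5.3.** *There are towns $(0,j_\varepsilon)$ whose costs $\Phi_\alpha$ are uniformly bounded on $[\alpha_0,1]$, satisfy $\Phi_1\ge c>0$, and tend to zero as $\varepsilon\to0$ for each $\alpha<1$.*

*Proof.* Take $j_\varepsilon=c_\varepsilon\varepsilon^{-2}j(\cdot/\varepsilon)$, normalized by $\int|\hat j_\varepsilon|^2z^{-1}d\xi=1$, where now $z=\kappa+\lambda|\xi|^2$. In the plane $\int z^{-1}d\xi=\infty$, so $c_\varepsilon\to0$ and $\|\hat j_\varepsilon\|_\infty\to0$. By Plancherel's theorem, $\Phi_\alpha$ is a fixed multiple of
$$\int|\hat j_\varepsilon|^2\Big[\int_0^TY_\alpha(t,z)^2dt+Y_\alpha(T,z)^2\Big]d\xi.$$
By (8), the bracket is at most $C/z$ for all orders. For $\alpha=1$ it is at least $c/z$. For $\alpha<1$ it is at most $C_\alpha/z^2$, which is integrable in $\xi$. ∎

## 6. Approximation of an arbitrary cost curve

**Theorem 6.1.** *Fix the parameters of Section 3 and let $\alpha_c<\alpha_0<1$. Let $g:[\alpha_0,1]\to[0,\infty)$ be continuous and let $\eta>0$. There exist a square and smooth data $S_0,I_0>0$, $R_0=0$, such that for every $\alpha\in[\alpha_0,1]$ each control has exactly one state, and*
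$$|V(\alpha)-g(\alpha)|<\eta.$$

*Proof.* Let $\mathcal C$ be the closure in $C[\alpha_0,1]$ of the finite sums of linearized costs of towns. It is a convex cone, since $\Phi_\alpha(n,sj)=s^2\Phi_\alpha(n,j)$. By Proposition 4.3, it is enough to prove that $g\in\mathcal C$.

Suppose not. By the Hahn–Banach theorem, there is a finite signed measure $\nu=\nu^+-\nu^-$ on $[\alpha_0,1]$ such that
$$\int g\,d\nu<0,\qquad\int\Phi_\alpha(n,j)\,d\nu(\alpha)\ge0\quad\text{for every town}.$$
In particular $\nu^-\ne0$. Lemma 5.3 and dominated convergence give $\nu(\{1\})\ge0$, so $\nu^-$ is carried by $[\alpha_0,1)$.

The measures $\nu^+$ and $\nu^-$ are mutually singular. By the differentiation theorem for Radon measures [7, Section 1.6; 10, Chapter 2], there is $\alpha_*\in[\alpha_0,1)$ such that the intervals $B_s=[\alpha_*-s,\alpha_*+s]$ satisfy
$$\nu^+(B_s)=o\big(\nu^-(B_s)\big),\qquad\nu^-(B_s)\ge cs\qquad(s\to0).$$
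Indeed, $\nu^-$-almost every point has both properties. Put
$$F^\pm_\varepsilon=\int\frac{d\nu^\pm(\alpha)}{(\varepsilon+(\alpha-\alpha_*)^2)^2}=\int_0^\infty\frac{4s\,\nu^\pm(B_s)}{(\varepsilon+s^2)^3}\,ds.$$
As $\varepsilon\to0$, we have $F_\varepsilon^-\ge c\varepsilon^{-3/2}$ and $F_\varepsilon^+=o(F_\varepsilon^-)$. The towns of Proposition 5.2 then satisfy
$$\int\Phi_\alpha(n_\varepsilon,j)\,d\nu\le CF_\varepsilon^+-cF_\varepsilon^-+O(1)\longrightarrow-\infty,$$
a contradiction. ∎

**Corollary 1.** *Let $\alpha_c<\alpha_0<1$, $\alpha_*\in[\alpha_0,1]$ and $M,\zeta>0$. There are a square and data as in Theorem 6.1 for which*
$$V(\alpha)>M\,V(\alpha_*)>0\qquad\text{whenever }\alpha\in[\alpha_0,1],\ |\alpha-\alpha_*|\ge\zeta.$$

*Proof.* Take $g(\alpha)=1+2M|\alpha-\alpha_*|/\zeta$ and $\eta=1/2$. ∎

## 7. A lower bound below the critical order

The next result requires no smallness of the data and no uniqueness of states.

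**Theorem 7.1.** *Let $0<\alpha<\alpha'<1$ satisfy $p(\alpha)p(\alpha')<\omega\kappa$. There is $c>0$, depending only on the two orders and the parameters of Section 3, such that*
$$V(\alpha')\ge c\,V(\alpha)$$
*for every square and all bounded data $S_0,I_0\ge0$, $I_0\not\equiv0$, $R_0=0$, for which the control $u=0$ has a state at order $\alpha$.*

*Proof.* By reflection we may work on a square torus of side at least $10$, since this multiplies the costs of given states by a common factor. Divide the torus into equal square cells $Q$ of side between $1$ and $2$. Let $Q^*$ be the union of $Q$ and its eight neighbours, and put
$$|f|_*=\Big(\sum_Q\|f\|_{L^1(Q)}^2\Big)^{1/2},\qquad[W]=\sup_Q\|W\|_{L^2(Q)}.$$
We use three facts, with constants independent of the torus.

(a) *If $0\le f\le(s+A)v$ with $s>0$ fixed, then $\|f\|_{L^1(Q)}\le C\|v\|_{L^1(Q^*)}$.* To see this, test with a smooth cutoff.

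(b) *For fixed $q>0$, we have $\rho_q(W)\le C[W]$ and $[G_qf]\le C\sup_Q\|f\|_{L^1(Q)}$.* The first bound follows from $H^1(Q)\subset L^4(Q)$. The second holds because the planar kernel of $G_q$ is square integrable and decays exponentially.

(c) *If $s>0$ is fixed, $W$ is bounded, $[W]\le M$ and $s+A-W\ge1/M$, then $\|(s+A-W)^{-1}f\|\le C_M|f|_*$.* Indeed, suppose $(s+A-W)\phi=g$, and put $\mathcal N=(\sum_Q\|\phi\|_{L^\infty(Q)}^2)^{1/2}$. Then $\|\phi\|\le M\|g\|$ and $\|W\phi\|\le M\mathcal N$. For every $\zeta>0$ we also have $\mathcal N\le\zeta\|\phi\|_{H^2}+C_\zeta\|\phi\|$. The $H^2$ estimate for the equation gives $\mathcal N\le C_M\|g\|$, and (c) follows by duality.

Primes denote quantities at order $\alpha'$. Take any control $u'$ with a state $(S',I',R')$, and write its cost as $\Lambda^2$. We shall prove that every state at order $\alpha$ satisfies
$$\|I\|_{(\infty)}\le C\Lambda.\tag{19}$$
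Applied to a state of $u=0$, this gives $V(\alpha)\le C\Lambda^2$, and hence the theorem.

*Step 1: the data.* The function $(p'+\kappa+A-\beta S'(t))I'(t)$ is nonnegative and nonzero. Testing with the positive principal eigenfunction of this operator gives
$$\rho_{p'}(S'(t))\le1.\tag{20}$$
Using a cutoff in the definition of $\rho_{p'}$, we deduce that $\|S'(t)\|_{L^1(Q)}\le C$ for every cell. The equations also give
$$p'(1-\tau')I_0\le(p'+\kappa+A)I',\qquad p'(1-\tau')N_0\le(p'+\kappa+1+A)(S'+I').$$
Apply (a) at $t=T$, where $\|I'(T)\|\le\Lambda$. We obtain
$$|I_0|_*\le C\Lambda,\qquad\|N_0\|_{L^1(Q)}\le C_0+C_0\|I'(T)\|_{L^2(Q^*)}.$$

Let $N_0^{(2)}$ be the restriction of $N_0$ to the cells where its mass exceeds $2C_0$, and let $N_0^{(1)}=N_0-N_0^{(2)}$. Then $|N_0^{(2)}|_*\le C\Lambda$. By (7), (b) and (c), at either order the total population splits as
$$N=N^{(1)}+N^{(2)},\qquad[N^{(1)}(t)]\le C,\qquad\|N^{(2)}(t)\|\le C\Lambda.\tag{21}$$

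It follows that $|u'S'|_*\le C(\|u'\|+\Lambda)$. Since $R_0=0$, the third equation of (5) and (c) give
$$\|R'\|\le C\big(\Lambda+\|I'\|+\|u'\|+k'*\|R'\|\big).$$
By Gronwall's inequality, $\int_0^T\|R'\|^2dt\le C\Lambda^2$.

*Step 2: changing the order.* Since $p<p'$ and $pp'<\omega\kappa$,
$$\vartheta=\frac{p\,(p'+\omega)(p'+\kappa)}{p'\,(p+\omega)(p+\kappa)}<1.$$
Fix $t_0\in(0,T]$ with $\vartheta_1=\vartheta/(1-\tau'(t_0))<1$. Choose $t_1\le t_0$ with $\|(I'+R')(t_1)\|\le C\Lambda$. By (6),
$$(1-\tau'(t_0))\,G_{p'}N_0\le S'(t_1)+(I'+R')(t_1).$$
Moreover,
$$G_p=\frac p{p'}\Big(1+(p'-p)(p+\omega+A)^{-1}\Big)G_{p'},\qquad\rho_p\le\frac{p'+\kappa}{p+\kappa}\,\rho_{p'}.$$
The operator in front of $G_{p'}$ is convolution with a positive measure of mass $p(p'+\omega)/(p'(p+\omega))$. Combining this with (7), (9) and (20), we find nonnegative functions $W,F$ such that, at order $\alpha$ and for all $t$,
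$$N(t)\le W(t)+F(t),\qquad\rho_p(W(t))\le\vartheta_1,\qquad\|F(t)\|\le C\Lambda.$$

*Step 3: the infection at order $\alpha$.* Fix $t$. Call a cell *bad* if $\|F(t)+N^{(2)}(t)\|_{L^2(Q)}>\zeta$, where $\zeta$ is a small constant. There are at most $C\Lambda^2$ bad cells. Let $\mathcal B$ be their union and put $\tilde N=N(1-\mathbf 1_{\mathcal B})$. By (b) and (21), a suitable choice of $\zeta$ gives
$$[\tilde N]\le C,\qquad\rho_p(\tilde N)\le\vartheta_1+C\zeta<1.$$

Since $S\le N$,
$$(p+\kappa+A-\beta\tilde N)I\le\beta SI\,\mathbf 1_{\mathcal B}+pI_0+p\,k*I.\tag{22}$$
We also have $\beta SI\le(p+\kappa+A)I$ and $I\le N$. So (a) and (21) give
$$\|\beta SI\|_{L^1(Q)}\le C\big(1+\|N^{(2)}\|_{L^2(Q^*)}\big).$$
Summing the squares over the bad cells yields $|\beta SI\mathbf 1_{\mathcal B}|_*\le C\Lambda$.

The operator on the left of (22) has a positivity preserving inverse, to which (c) applies. Therefore $\|I\|\le C\Lambda+Ck*\|I\|$, and Gronwall's inequality gives (19). ∎

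**Corollary 2.** *If $0<\alpha_0<\alpha_c$, the conclusion of Theorem 6.1 fails for some $g$ and $\eta$.*

*Proof.* Theorem 7.1 applies with $\alpha=\alpha_0$ and $\alpha'=\alpha_c$. For small $\eta$, it excludes every $g$ with $g(\alpha_0)=1$ and $g(\alpha_c)=0$. ∎

## 8. Conclusion

Under the assumptions of Section 3, the order $\alpha_c$ separates two regimes. Above it, the optimal cost can follow any nonnegative continuous curve as closely as desired on a compact interval of orders. Below it, raising the order can reduce the cost only by a bounded factor, for all data covered by Theorem 7.1.

The rates of [15] give $(d-\mu)(d+r)=0.0007$, so $\alpha_c=0$. With those rates and that horizon, each of the six rankings of the orders $0.9$, $0.95$ and $1$ occurs for suitable squares and initial data, with arbitrarily large ratios between the costs. Thus the rates alone cannot identify the cheapest order.

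The squares in our examples depend on the target curve and may be very large. The infected density is small, and nearly optimal controls vaccinate little on average. We make no assertion about the particular initial data simulated in [15]. A fixed habitat, unequal diffusion coefficients, the case $\mu\ge d$ and the endpoint $\alpha_0=\alpha_c$ are not treated here.
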